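# Inference without Exogeneity in Panel Data with Interactive and High-Dimensional Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-augmented double machine learning (FA-DML; Chen, Ma, and Yu, 2026) estimates a treatment coefficient by projecting out two latent factor spaces and assuming that the remaining treatment variation is exogenous. We show that the discarded variation can identify the coefficient by itself. Under the loading-rank condition of that model, and with arbitrarily correlated treatment and outcome disturbances, the coefficient is identified if and only if some treatment factor lies outside the outcome factor space. We propose an estimator that locates a drop in the rank of small cross-fitted compressions of the panel. With separated factor spaces and weak serial dependence, it is $\sqrt{NT}$-consistent and asymptotically normal without bias correction. It uses no external instrument and no first-stage convergence rate, and the covariates need not be observed. The estimator attains the minimax rate at every angle between the factor spaces, and a companion confidence set remains valid when identification fails. Comparison with FA-DML yields a test of exogeneity.

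*JEL Codes:* C14, C23, C26, C55

*Keywords:* Endogeneity; Interactive fixed effects; Latent instruments; Minimax rates; Weak identification.

## 1 Introduction

In a panel with interactive confounding, the treatment has a common component and an idiosyncratic remainder. Chen, Ma, and Yu (2026), henceforth CMY, remove the common component with a double projection, adjust for covariates by machine learning, and estimate the effect from what is left. Omitted variables, measurement error, or a poor first stage can contaminate that remainder. We ask whether the component they remove identifies the effect in such cases, and how precisely.

Leading estimators for interactive effects require the idiosyncratic outcome error to be uncorrelated with the current regressor. They include least squares (Bai, 2009), defactored instruments (Cui et al., 2022), weak-factor-robust methods (Armstrong, Weidner, and Zeleneev, 2022), and other DML procedures (Chen, Polselli, and Clarke, 2026). When this requirement fails, the usual remedy is an external instrument (Hong, Su, and Jiang, 2023). The survey of Ditzen and Karavias (2025, footnote 4) describes one as necessary.

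The closest antecedent is Bai and Ng (2010), who instrument an endogenous panel regressor with its own estimated common component. That instrument is generally invalid once the outcome error has a confounding factor structure. A second line of work allows such a structure and uses observed instruments, often lags, justified by zero-covariance restrictions (Holtz-Eakin, Newey, and Rosen, 1988; Robertson and Sarafidis, 2015; Juodis and Sarafidis, 2022). A recent preprint (arXiv:2612.21272) treats endogeneity in short panels through a covariance structure. Our identification and consistency results impose no zero restriction on any within-unit covariance. We know of no earlier characterization of identification, or of the attainable rate, in this setting.

We start from a remark of CMY: the outcome's reduced-form factor space can lose the treatment factors when the coefficient is zero. Applied to $Y-\theta D$, this says that the number of factors drops at the true coefficient. We estimate the location of the drop, with three sets of results.

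First, the coefficient is identified without exogeneity exactly when the treatment factor space is not contained in the outcome factor space. The researcher need not know which factors are specific to the treatment. CMY's own simulation design has such a factor.

Second, under weak serial dependence our estimator is first-order equivalent to an instrumental-variables oracle that knows all factors and loadings. No machine-learning rate is needed. With finitely dependent disturbances, $N$ and $T$ may diverge at any relative speed. We also give an identification-robust confidence set and a test of the exogeneity on which FA-DML rests.

Third, we determine how different the factor spaces must be. If $\phi$ is the largest angle between a treatment factor and the outcome factor space, the minimax rate under weak serial dependence is
$$
\min\Big\{1,\ \frac{1}{\phi\sqrt{NT}}+\frac{1}{\phi^{2}N\sqrt T}\Big\}.
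$$
If serial dependence is limited only by moment bounds and $\phi$ is fixed, the minimax rate is $(NT)^{-1/2}+T^{-1}$. The same estimator attains both rates.

Section 2 treats identification, Section 3 estimation, and Section 4 the asymptotic theory. Section 5 evaluates the asymptotic variances in CMY's design, and Section 6 concludes. All proofs are in the appendix.

### Notation

For a matrix $A$, we write $s_l(A)$ for its $l$-th largest singular value, $A^+$ for its Moore–Penrose inverse, and $A_i'$ for its $i$-th row. The projector on its column space is $P_A$, and $M_A=I-P_A$. We use the operator norm $\|\cdot\|_{\rm op}$, the Frobenius or Euclidean norm $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Constants $c,C>0$ do not depend on $(N,T)$ and may change between lines. Limits are taken as $N,T\to\infty$ along arbitrary sequences of models satisfying the stated assumptions. We abbreviate "with probability approaching one" to w.p.a.1.

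## 2 Model and Identification

### 2.1 Model and Target Parameter

CMY's model for the $T$-vectors $Y_i$ and $D_i$, $i=1,\dots,N$, is
$$
Y_i=D_i\theta_0+f_0(X_i)+G_YC_{Y,i}+\varepsilon_i,\qquad D_i=g_0(X_i)+G_DC_{D,i}+\nu_i. \tag{1}
$$
The factor matrices $G_Y\in\mathbb R^{T\times q}$ and $G_D\in\mathbb R^{T\times p}$ have full column rank. We condition on the factors and treat the loadings as fixed. As in CMY, the triples $(X_i,\varepsilon_i,\nu_i)$ are independent across units, and the covariate paths $X_i$ share one distribution. Our only mean restriction is $E\varepsilon_i=E\nu_i=0$.

Define
$$
V_i=\nu_i+g_0(X_i)-Eg_0(X_i),\qquad U_i=\varepsilon_i+f_0(X_i)-Ef_0(X_i).
$$
Stacking units in rows gives
$$
D=\mathbf 1\alpha_D'+\Theta+V,\qquad Y-\theta_0D=\mathbf 1\alpha_Y'+\Gamma+U, \tag{2}
$$
where $\Theta=C_DG_D'$ and $\Gamma=C_YG_Y'$. The time effects $\alpha_D,\alpha_Y$ absorb the means of the covariate terms and of the loadings, so the loadings are centered. We impose CMY's joint loading-rank condition on the centered loadings:
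$$
\operatorname{rank}[C_Y,C_D]=k:=p+q. \tag{3}
$$

Our analysis uses only (2), so the covariates may be unobserved. Observed covariates can be used to reduce noise. For any fixed maps $\bar g,\bar m$, the adjusted variables $D_i-\bar g(X_i)$ and $Y_i-\bar m(X_i)$ satisfy (1) with nuisance functions $g_0-\bar g$ and $f_0-\bar m+\theta_0\bar g$. The maps may be learners trained on separate units, and they need not be consistent.

### 2.2 Why the Double Projection Needs Exogeneity

Let $G$ span the reduced-form factor space and put $A_0=M_{G_D}M_G$. At the true nuisance functions and coefficient, the FA-DML score equals $\nu_i'A_0\varepsilon_i$. Its mean is $\operatorname{tr}(A_0E[\varepsilon_i\nu_i'])$. When the disturbances are contemporaneously correlated, this mean is generally of order $T$, as is the slope of the score. Even the oracle version of FA-DML is then inconsistent.

### 2.3 Rank-Drop Identification

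The common components of the two observed panels are $\Theta$ and $\Theta_Y=\theta_0\Theta+\Gamma$.

**Theorem 1 (Identification).** *Suppose (2) and (3) hold.*

*(a) The rank of $\Theta_Y-\theta\Theta$ is $q$ at $\theta=\theta_0$ and is $\operatorname{rank}[G_Y,G_D]$ at every other $\theta$.*

*(b) Suppose $\operatorname{span}(G_D)\not\subseteq\operatorname{span}(G_Y)$. Then $\theta_0$ uniquely minimizes this rank. It is also the only $\theta$ that admits a factorization $\Theta_Y-\theta\Theta=\tilde C\tilde G'$, of any dimension, with $[\tilde C,C_D]$ of full column rank.*

*(c) Suppose $\operatorname{span}(G_D)\subseteq\operatorname{span}(G_Y)$. Then for every $\theta$, the same random matrices $(Y,D)$ satisfy (2) and (3) with coefficient $\theta$.*

The two equations may share factors, and their loadings may be highly correlated. One treatment-specific direction is enough. If $\Theta$ were observed, it would be a low-rank regressor, and the hypothesis of (b) resembles the non-collinearity condition that Moon and Weidner (2017) impose on exogenous regressors of that kind.

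Condition (3) now acts as an exclusion restriction. It fails when some confounder has exactly proportional loadings in the two equations. For example, $\Gamma=\beta\Theta$ cannot be distinguished from a coefficient $\theta_0+\beta$ with no outcome factor. CMY maintain (3) to describe their reduced form, and Theorem 1 shows that it has identifying power.

## 3 Estimation

### 3.1 The Rank-Drop Estimator

Partition the units into folds $\mathcal I_1,\mathcal I_2$. Choose disjoint sets of periods $\mathcal T_1,\mathcal T_2$, typically the two halves of the sample with a short gap between them. The folds are treated as nonrandom. A subscript $j=(a,b)$ denotes the block with rows $\mathcal I_a$ and columns $\mathcal T_b$. Put $\bar a=3-a$ and $\bar b=3-b$, and let $J_a$ subtract cross-sectional means within $\mathcal I_a$. Finally, let
$$
d_q(A)=\Big\{\sum_{l>q}s_l(A)^2\Big\}^{1/2}
$$
be the Frobenius distance from $A$ to the matrices of rank at most $q$.

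**Algorithm 1.** The inputs are $k$, $q$, and a compact interval $\mathcal B$ containing $\theta_0$.

1. For each block $(a,b)$, let $Z_{ab}$ contain the $k$ leading left singular vectors of $J_a[D_{a\bar b},Y_{a\bar b}]$, chosen orthogonal to $\mathbf 1$.
2. Let $W_{ab}$ have $2k$ orthonormal columns whose span contains the columns of $D_{\bar ab}'Z_{\bar ab}$ and $Y_{\bar ab}'Z_{\bar ab}$.
3. Form the $k\times 2k$ matrices $\mathsf Y_j=Z_j'Y_jW_j$ and $\mathsf D_j=Z_j'D_jW_j$. Set
$$
Q_j(\theta)=d_q^2(\mathsf Y_j-\theta\mathsf D_j),\qquad Q=\sum_jQ_j,\qquad \hat\theta\in\arg\min_{\theta\in\mathcal B}Q(\theta).
$$
4. Let $A_j(\theta)$ and $B_j(\theta)$ be orthonormal bases for the complements of the $q$ leading left and right singular vectors of $\mathsf Y_j-\theta\mathsf D_j$. Let $\hat\Pi$ be the $N\times T$ matrix with blocks $Z_jA_jA_j'\mathsf D_jB_jB_j'W_j'$, evaluated at $\hat\theta$, and zeros in unused periods. With $\dot u_i(\theta)$ denoting $Y_i-\theta D_i$ minus its unit-fold mean, set
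$$
\hat\sigma^2=\|\hat\Pi\|^{-4}\sum_{i=1}^N\{\hat\Pi_i'\dot u_i(\hat\theta)\}^2 .
$$

We also define a confidence set. For $i\in\mathcal I_a$, let $\dot u_{ib}$ be the restriction of $\dot u_i$ to $\mathcal T_b$, and put
$$
m_{ij}(\theta)=\operatorname{vec}\{A_j(\theta)'Z_{j,i}\,\dot u_{ib}(\theta)'W_jB_j(\theta)\},
$$
$$
S_j(\theta)=\Big(\sum_im_{ij}\Big)'\Big(\sum_im_{ij}m_{ij}'\Big)^{+}\Big(\sum_im_{ij}\Big).
$$
Let $\mathcal C$ collect the $\theta\in\mathcal B$ for which all four $S_j(\theta)$ are at most the $1-\alpha/4$ quantile of $\chi^2_{(k-q)(2k-q)}$. This inverts a rank statistic of the Kleibergen and Paap (2006) type, in the manner of Anderson and Rubin (1949).

### 3.2 Why Compression and Two-Way Cross-Fitting?

Projecting off an estimated factor space leaves part of the factor behind, and that part must be controlled by a convergence rate. Compression creates no such remainder, because $Z'\Gamma W$ has rank at most $q$ for all $Z$ and $W$. Errors in the weights affect only how much signal is retained. Moreover, the weights for a block are computed from the other three blocks. When the blocks are independent, the compressed disturbance has mean zero, however $U$ and $V$ are correlated within a block.

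Step 3 is Bai's (2009) criterion applied to matrices of fixed size. The weights draw on split-sample instruments (Angrist and Krueger, 1995), two-way holdout (Owen and Perry, 2009), and diversified projections (Fan and Liao, 2022). Kaddoura (2026) uses a related separation of units when $N$ is fixed and the regressors are exogenous.

## 4 Theory

### 4.1 Oracle Decomposition

Let $C_{Y,a},C_{D,a}$ be the loadings centered within $\mathcal I_a$, and let $L_a=[C_{Y,a},C_{D,a}]$ have rows $L_i'$. Let $G_{Y,b},G_{D,b}$ be the factors on $\mathcal T_b$. Define
$$
F_b=M_{G_{Y,b}}G_{D,b},\qquad \Pi_j=M_{C_{Y,a}}C_{D,a}F_b',\qquad \mu_j=\|\Pi_j\|,\qquad \mu^2=\sum_j\mu_j^2 .
$$
Assemble the blocks $\Pi_j$ into an $N\times T$ matrix $\Pi$, with zeros in unused periods. This matrix is orthogonal to $\Gamma$ and to all time effects, and $\langle\Pi,\Theta\rangle=\mu^2$. An oracle using it as an instrument obtains
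$$
\frac{\langle\Pi,Y\rangle}{\langle\Pi,D\rangle}-\theta_0=\frac{\langle\Pi,U\rangle}{\mu^2+\langle\Pi,V\rangle}.
$$
Thus $\mu^2$ plays the role of a concentration parameter.

For the feasible estimator, fix a block and drop its subscripts. Write
$$
\Lambda=[\lambda_Y,\lambda_D]=Z'[C_Y,C_D],\qquad \gamma_Y=W'G_Y,\qquad \gamma_D=W'G_D,\qquad h=M_{\gamma_Y}\gamma_D,
$$
and put $\mathsf U=Z'UW$ and $\mathsf V=Z'VW$. With $\delta=\theta-\theta_0$, we have the exact identity
$$
\mathsf Y-\theta\mathsf D=\Lambda[\gamma_Y,-\delta\gamma_D]'+\mathsf U-\delta\mathsf V. \tag{4}
$$
The matrix $h$ is the treatment-specific factor variation that survives compression.

### 4.2 Regularity Conditions

**Assumption 1 (Factors, loadings, and folds).** The dimensions $p,q\ge1$ are fixed. For $a,b\in\{1,2\}$:

(a) $|\mathcal I_a|\ge cN$ and $|\mathcal T_b|\ge cT$.

(b) The eigenvalues of $G_{Y,b}'G_{Y,b}/T$ and $G_{D,b}'G_{D,b}/T$ lie in $[c,C]$.

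(c) The eigenvalues of $L_a'L_a/N$ lie in $[c,C]$.

(d) $N^{-1}\sum_i\|L_i\|^4\le C$.

Part (c) is the quantitative form of (3). The relative position of the two factor spaces is unrestricted. If $\sin\phi=\max_b\|M_{G_{Y,b}}P_{G_{D,b}}\|_{\rm op}$, then
$$
\mu_j\asymp\sqrt N\|F_b\|,\qquad \mu\asymp\sqrt{NT}\sin\phi. \tag{5}
$$

**Assumption 2 (Disturbances).** The vectors $e_i=(V_i',U_i')'$ are independent with mean zero. They satisfy $E(x'e_i)^4\le C\|x\|^4$ for all $x\in\mathbb R^{2T}$, and $\operatorname{Var}(U_i)\succeq cI_T$.

This allows heteroskedasticity in both dimensions, and correlation between $V_{is}$ and $U_{it}$ at all leads and lags. It excludes covariate effects persistent enough to act as additional factors. Those must be counted in $\Theta$ and $\Gamma$.

**Assumption 3 (Weak dependence between time folds).** Let $\beta_i$ be the total variation distance between the joint law of $(e_{i,\mathcal T_1},e_{i,\mathcal T_2})$ and the product of its marginals. Then $\sum_i\beta_i\to0$.

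A fixed gap between the time folds suffices for finitely dependent disturbances. A gap of order $\log N$ suffices under uniform geometric $\beta$-mixing. These assumptions neither imply nor follow from CMY's regularity conditions.

Throughout, we set $\omega=1$ when Assumption 3 is imposed and $\omega=1+\sqrt{N/T}$ otherwise. We also write
$$
r(\mu)=\frac{\sqrt{\mu^2+T}}{\mu^2},\qquad r(0)=\infty.
$$

**Proposition 1.** *Under Assumptions 1 and 2, the following hold in each block.*

*(a) $\|ZZ'-P_L\|_{\rm op}=o_p(1)$ and $\|M_W[G_Y,G_D]\|=o_p(\sqrt T)$.*

*(b) $\|\mathsf U\|+\|\mathsf V\|=O_p(\omega)$.*

*(c) $\|h\|\le\|F\|$ and $\sqrt N\|Wh-F\|=O_p(\sqrt T+\omega)$.*

*(d) If $\mu_j/\omega\to\infty$, then $(\sqrt N\|h\|)^{-1}=O_p(r(\mu_j))$.*

Part (d) applies even when the bound in (c) is too weak to make $Wh$ consistent for $F$. Correlation between the weights and the treatment-specific factor is enough.

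### 4.3 Main Inference Results

**Theorem 2 (Rate of convergence).** *Under Assumptions 1 and 2,*
$$
\hat\theta-\theta_0=O_p\big(\min\{1,\omega\,r(\mu)\}\big).
$$

When $\phi$ is bounded away from zero, the rate is $(NT)^{-1/2}$ under Assumption 3 and $(NT)^{-1/2}+T^{-1}$ without it.

**Theorem 3 (Asymptotic normality and variance estimation).** *Suppose Assumptions 1–3 hold, $\theta_0$ is bounded away from the endpoints of $\mathcal B$, and $\mu^2/T\to\infty$. Let $\sigma^2=\operatorname{Var}\langle\Pi,U\rangle/\mu^4$. Then $\sigma\asymp1/\mu$, and*
$$
\hat\theta-\theta_0=\frac{\langle\Pi,U\rangle}{\mu^2}+o_p(\mu^{-1}),\qquad \frac{\hat\theta-\theta_0}{\sigma}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{p}1 .
$$

By (5), the condition on $\mu$ is $\sqrt N\phi\to\infty$. The next result does not require the researcher to know whether it holds.

**Theorem 4 (Identification-robust inference).** *Under Assumptions 1–3, for every sequence $\mu\ge0$,*
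$$
\liminf P(\theta_0\in\mathcal C)\ge1-\alpha,\qquad \sup_{\theta\in\mathcal C}|\theta-\theta_0|=O_p\big(\min\{1,r(\mu)\}\big),
$$
*where the supremum over an empty set is zero.*

FA-DML and $\hat\theta$ use different parts of the treatment, so they can be compared and combined. Under their conditions, CMY's Theorems 1 and 2 and the accompanying proofs show that the FA-DML estimate and its standard error satisfy
$$
\hat\theta_{\rm FA}-\theta_0=\sum_i\psi_i+o_p(\sigma_{\rm FA}),\qquad \psi_i=\frac{\nu_i'A_0\varepsilon_i}{\kappa_0NT},\qquad \frac{\hat\sigma_{\rm FA}}{\sigma_{\rm FA}}\xrightarrow{p}1. \tag{6}
$$
Here $\kappa_0>0$ is a constant, $\sigma_{\rm FA}^2=\sum_i\operatorname{Var}\psi_i\asymp(NT)^{-1}$, and the $\psi_i$ obey Lyapunov's condition.

**Corollary 1 (Testing exogeneity).** *Suppose the conditions of Theorem 3 and (6) hold. Suppose also that $E[\nu_i\mid X_i]=0$, $E[\varepsilon_i\mid\nu_i,X_i]=0$, and $E[\varepsilon_i\varepsilon_i'\mid\nu_i,X_i]$ does not depend on $\nu_i$. Then*
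$$
\frac{\hat\theta-\hat\theta_{\rm FA}}{(\hat\sigma^2+\hat\sigma_{\rm FA}^2)^{1/2}}\xrightarrow{d}N(0,1).
$$
*The precision-weighted average of the two estimates is asymptotically normal around $\theta_0$, with variance $(\sigma^{-2}+\sigma_{\rm FA}^{-2})^{-1}$.*

This is a Hausman (1978) test, with Assumptions 1–3 as the maintained hypothesis. Since $\hat\theta$ remains valid under endogeneity, the test detects any error in FA-DML that dominates the two standard errors.

### 4.4 Lower Bounds

Fix folds whose relative sizes are bounded away from zero. Take the constant $c$ in Assumptions 1 and 2 sufficiently small and $C$ sufficiently large. Let $\mathcal P(\mu_0)$ contain the models (2) that satisfy those assumptions with $p=q=1$, Gaussian disturbances, $|\theta_0|\le1$, and $\mu\in[\mu_0/2,2\mu_0]$. Let $\mathcal P_0(\mu_0)$ be the subclass in which $(V_{it},U_{it})$ is i.i.d. over $i$ and $t$.

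**Theorem 5 (Minimax lower bounds).** *There is $c_0>0$ such that, for all large $N,T$, all $0<\mu_0\le\sqrt{NT}$, and every estimator $\tilde\theta$,*
$$
\text{(a)}\quad\sup_{\mathcal P_0(\mu_0)}P\big(|\tilde\theta-\theta_0|\ge c_0\min\{1,r(\mu_0)\}\big)\ge\tfrac13,
$$
$$
\text{(b)}\quad\sup_{\mathcal P(\mu_0)}P\Big(|\tilde\theta-\theta_0|\ge c_0\min\Big\{1,\frac{\sqrt{N/T}}{\mu_0}\Big\}\Big)\ge\tfrac13 .
$$

Under Assumption 3, part (a) shows that Theorem 2 is sharp for every $\mu$. Uniformly consistent estimation is possible exactly when $\mu^2/\sqrt T\to\infty$, that is, when $\phi\gg N^{-1/2}T^{-1/4}$. This threshold is smaller than $N^{-1/2}$, the usual error with which principal components recover a factor space. It has the form of the many-weak-instruments boundary (Chao and Swanson, 2005; Mikusheva and Sun, 2022), and the proof reduces our problem to theirs.

Without Assumption 3, Theorem 2 is sharp whenever $\mu^2\ge T$ or $N=O(T)$. In particular, some restriction on serial dependence is necessary for the $\sqrt{NT}$ rate when $N\gg T$. We do not determine the minimax rate without Assumption 3 when both $N\gg T$ and $\mu^2\ll T$.

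### 4.5 Simultaneity and Rank Selection

Feedback from $Y$ to $D$ places the outcome loadings in the treatment equation, which typically violates (3). The estimator still applies if $\mathcal B$ contains only one rank drop.

**Proposition 2.** *In Theorem 3, replace Assumption 1(c) and the condition on $\mu$ by the following. Each $L_a$ has rank $k\le p+q$, and $C_{Y,a}$ and $C_{D,a}$ have full column rank. The nonzero singular values of these three matrices lie in $[c\sqrt N,C\sqrt N]$, and*
$$
\sum_jd_q^2\big(C_{Y,a}G_{Y,b}'-\delta\,C_{D,a}G_{D,b}'\big)\ge c\,\delta^2NT\quad\text{whenever }\theta_0+\delta\in\mathcal B. \tag{7}
$$
*Then $\mu^2\asymp NT$ and the conclusions of Theorem 3 hold.*

For example, let $D=\rho Y+C_SG_S'+\text{noise}$, with $\rho\ne0$ fixed. Suppose $[C_Y,C_S]$ and $[G_Y,G_S]$ are pervasive in each fold. Then
$$
\Gamma-\delta\Theta=\frac{(1-\rho\theta)\,\Gamma-\delta\,C_SG_S'}{1-\rho\theta_0},
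$$
so (7) holds if $1/\rho\notin\mathcal B$. In a demand and supply system, a sign restriction on the slope achieves this.

Returning to Assumption 1, the dimensions can be estimated without a preliminary estimate of $\theta_0$. Let $\hat k$ count the singular values of $J_1[D_{11},Y_{11}]$ that exceed $\min\{N,T\}^{-1/8}$ times the largest one. Define $\hat p$ in the same way from $J_1D_{11}$, and put $\hat q=\hat k-\hat p$.

**Proposition 3.** *Under Assumptions 1 and 2, $P(\hat k=k,\ \hat q=q)\to1$ for every sequence $\mu\ge0$. Theorems 2–4 and Corollary 1 therefore hold with estimated dimensions.*

## 5 Precision in the FA-DML Simulation Design

We evaluate the variance formula of Theorem 3 in CMY's linear design, reading $N(0,v)$ as variance $v$ and taking the time gap to be $o(T)$. The numbers are analytical limits. We have not studied finite-sample performance.

The treatment-specific factor has residual variance $27/64$ given the outcome factors. Its loading has variance $2$ and is independent of the outcome loadings. Hence $\mu^2/(NT)\to27/32$.

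The average variance of $\varepsilon_{it}$ is $5/4$. Omitted covariates add a unit-variance autoregressive term with coefficient $1/2$ to both $U$ and $V$. The factor has the same autocorrelation, so this term adds $\sum_{l\in\mathbb Z}4^{-|l|}=5/3$ to $\mu^2\sigma^2$. The average variance of $\nu_{it}$ is $15/16$, which gives FA-DML the variance $(5/4)/(15/16)$.

| Estimator | Needs exogeneity | $NT\times$ variance | Relative s.e. |
|---|---|---|---|
| FA-DML | Yes | $4/3$ | 1.00 |
| Rank-drop, true covariate effects removed | No | $40/27$ | 1.05 |
| Rank-drop, all covariates unobserved | No | $280/81$ | 1.61 |
| Precision-weighted average of rows 1 and 2 | Yes | $40/57$ | 0.73 |

In this design, giving up exogeneity raises the asymptotic standard error by about five percent. With all 30 covariates unobserved, the rank-drop estimator remains centered. The oracle double projection then has bias $16/31$, which exceeds the true coefficient of $0.5$.

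## 6 Conclusion

When the treatment has a factor of its own, the model behind FA-DML identifies its coefficient in two ways. One uses idiosyncratic variation and requires exogeneity. The other uses a drop in the rank of the common component and rests on the loading-rank condition. The second supports rate-optimal inference with confounded disturbances and provides a test of the first. Several treatments, and covariates whose distribution depends on the loadings, are natural next steps.

## Appendix: Proofs of Theorems

We begin with identification and a matrix lemma. Proposition 1 then controls the weights, and Theorems 2–4 follow from it. The lower bounds and the results of Section 4.5 come last.

**Decoupling.** Under Assumption 3, the law of the disturbances on $\mathcal T_1\cup\mathcal T_2$ is within total variation $\sum_i\beta_i\to0$ of the law with the same marginals and independent time folds. Statements about $O_p$, $o_p$, and weak convergence transfer between the two laws. Under the second law, $(Z_j,W_j)$ is independent of $(V_j,U_j)$. "By decoupling" means that we compute under this law, conditionally on $(Z_j,W_j)$.

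**Proof of Theorem 1.** We have $\Theta_Y-\theta\Theta=[C_Y,C_D][G_Y,-\delta G_D]'$. The first factor has full column rank, which gives (a) and the first claim of (b).

For the second claim, choose $w$ with $G_Y'w=0$ and $G_D'w\ne0$. If $\Theta_Y-\theta\Theta=\tilde C\tilde G'$, then $\tilde C(\tilde G'w)+C_D(\delta G_D'w)=0$. Full column rank of $[\tilde C,C_D]$ forces $\delta=0$.

For (c), write $G_D=G_YH$. Then
$$
Y-\theta D=\mathbf 1(\alpha_Y-\delta\alpha_D)'+(C_Y-\delta C_DH')G_Y'+(U-\delta V),
$$
and $[C_Y-\delta C_DH',\,C_D]$ has rank $k$. ∎

**Lemma A.1.** *Let $S$ have rank $q$, and let $M_l,M_r$ project off its column and row spaces. Let $\hat M_l,\hat M_r$ project off the $q$ leading left and right singular vectors of $S+\Delta$. Then*
$$
\max\{\|\hat M_l-M_l\|_{\rm op},\|\hat M_r-M_r\|_{\rm op}\}\le\frac{2\|\Delta\|}{s_q(S)},\qquad \|\hat M_l(S+\Delta)\hat M_r-M_l\Delta M_r\|\le\frac{8\|\Delta\|^2}{s_q(S)}.
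$$

*Proof.* This is a standard perturbation bound. By the Eckart–Young theorem, $\|\hat M_l(S+\Delta)\|\le\|\Delta\|$, so $\|\hat M_lS\|\le2\|\Delta\|$. The projectors have equal rank, so $\|\hat M_l-M_l\|_{\rm op}=\|\hat M_lSS^+\|_{\rm op}$. This gives the first bound for $\hat M_l$, and $\hat M_r$ is symmetric. Each of $\hat M_lS\hat M_r=(\hat M_lS)S^+(S\hat M_r)$ and $\hat M_l\Delta\hat M_r-M_l\Delta M_r$ then has norm at most $4\|\Delta\|^2/s_q(S)$. ∎

**Proof of Proposition 1.**

*Step 1: the weights $Z$.* In any block, the matrix $e=[V,U]$ satisfies $\|Ee'e\|_{\rm op}\le CN$ and
$$
E\|e'e-Ee'e\|^2\le\sum_iE\|e_i\|^4\le CNT^2.
$$
Therefore
$$
\|e\|_{\rm op}^2=O_p(N+T\sqrt N)=o_p(NT). \tag{A.1}
$$
The matrix that defines $Z=Z_{ab}$ is
$$
\Psi=LK'+J\tilde e,\qquad K=\begin{pmatrix}I&0\\ \theta_0I&I\end{pmatrix}\begin{pmatrix}0&G_{D,\bar b}\\ G_{Y,\bar b}&0\end{pmatrix},
$$
where $\tilde e=[V,\,U+\theta_0V]$ on block $(a,\bar b)$. The singular values of $K$ are of order $\sqrt T$. By Weyl's inequality and (A.1), $s_k(\Psi)\ge c\sqrt{NT}$ w.p.a.1. The singular value decomposition then gives
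$$
Z=\Psi R,\qquad \|R\|_{\rm op}\le C(NT)^{-1/2}. \tag{A.2}
$$
Hence $\|ZZ'-P_L\|_{\rm op}=\|M_LZ\|_{\rm op}\le\|\tilde e\|_{\rm op}\|R\|_{\rm op}=o_p(1)$.

It follows that the singular values of $\Lambda$, $\lambda_Y$, and $\lambda_D$ are of order $\sqrt N$ w.p.a.1. Assumption 1(d) gives $\max_i\|L_i\|^2\le C\sqrt N$, so
$$
\max_i(P_L)_{ii}\le CN^{-1/2},\qquad \max_i\|Z_i\|^2=o_p(1). \tag{A.3}
$$

*Step 2: compressed disturbances.* Let $\mathcal E$ be $U_{ab}$ or $V_{ab}$. Let $w$ be a unit vector that is nonrandom or is a function of the blocks of fold $\mathcal I_{\bar a}$. We claim that
$$
\|Z'\mathcal Ew\|=O_p(\omega),\qquad \|Z'\mathcal E\|=O_p(\sqrt T+\omega). \tag{A.4}
$$
Under Assumption 3, decoupling bounds the conditional mean of $\|Z'\mathcal Ew\|^2$ by $C\sum_i\|Z_i\|^2=Ck$. Summing over the coordinate vectors gives the second bound.

Without Assumption 3, use (A.2) and $\Psi'\mathcal E=KL'\mathcal E+\tilde e'J\mathcal E$. Conditional on $w$, the terms of $\Psi'\mathcal Ew$ satisfy:

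- $\|KL'\mathcal Ew\|=O_p(\sqrt{NT})$.
- The independent sum $\tilde e'\mathcal Ew=\sum_i\tilde e_i(\mathcal E_i'w)$ has mean of norm at most $CN$, because $|E(x'\tilde e_i)(\mathcal E_i'w)|\le C$ for unit $x$. Its total variance is at most $\sum_iE\|\tilde e_i\|^2(\mathcal E_i'w)^2\le CNT$.
- The demeaning term $|\mathcal I_a|^{-1}(\tilde e'\mathbf 1)(\mathbf 1'\mathcal Ew)$ is $O_p(\sqrt T)$.

Thus $\|Z'\mathcal Ew\|=O_p(1+\sqrt{N/T})$. Next, $\|KL'\mathcal E\|_{\rm op}=O_p(T\sqrt N)$, and (A.1) gives $\|\tilde e'J\mathcal E\|_{\rm op}=O_p(N+T\sqrt N)$. Since $Z'\mathcal E$ has $k$ rows, the second bound in (A.4) follows. Applying the first bound to the columns of $W$ proves (b).

*Step 3: the weights $W$.* Let bars denote quantities from block $(\bar a,b)$. W.p.a.1, define
$$
\hat G_Y=(\bar Y-\theta_0\bar D)'\bar Z(\bar C_Y'\bar Z)^+=G_Y+\eta_Y,\qquad \hat G_D=\bar D'\bar Z(\bar C_D'\bar Z)^+=G_D+\eta_D,
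$$
where $\eta_Y=\bar U'\bar Z(\bar C_Y'\bar Z)^+$ and $\eta_D=\bar V'\bar Z(\bar C_D'\bar Z)^+$. The columns of $\hat G_Y$ and $\hat G_D$ lie in $\operatorname{span}(W)$. By Steps 1 and 2, each $\eta\in\{\eta_Y,\eta_D\}$ satisfies
$$
\sqrt N\|\eta\|=O_p(\sqrt T+\omega),\qquad \sqrt N\|A'\eta\|=O_p(\omega\|A\|) \tag{A.5}
$$
for nonrandom $A$ with a bounded number of columns. In particular, $\|\eta\|=o_p(\sqrt T)$. This completes (a). It also gives $s_q(\gamma_Y)\ge c\sqrt T$ and $\|(G_Y'\hat G_Y)^{-1}\|\le C/T$ w.p.a.1.

The matrix $WM_{\gamma_Y}W'$ is the orthogonal projector $P_{\mathcal S}$ on $\mathcal S=\operatorname{span}(W)\cap\operatorname{span}(G_Y)^\perp$. Write $G_D=G_YH+F$, where $\|H\|\le C$. Then $Wh=P_{\mathcal S}G_D=P_{\mathcal S}F$, so $\|h\|\le\|F\|$. Put
$$
\hat F=\hat G_D-\hat G_YH=F+\eta_D-\eta_YH,\qquad \tilde F=\hat F-\hat G_Y(G_Y'\hat G_Y)^{-1}G_Y'\hat F.
$$
The columns of $\tilde F$ lie in $\mathcal S$. Since $G_Y'F=0$, (A.5) gives $\sqrt N\|\tilde F-\hat F\|=O_p(\omega)$. Applying (A.5) again,
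$$
\sqrt N\|\tilde F-F\|=O_p(\sqrt T+\omega),\qquad \langle\tilde F,F\rangle=\|F\|^2+O_p(\omega\|F\|/\sqrt N).
$$
Part (c) follows from $\|P_{\mathcal S}F-F\|\le\|\tilde F-F\|$. If $\mu_j/\omega\to\infty$, then (5) gives
$$
\|h\|\,\|\tilde F\|\ge\langle P_{\mathcal S}F,\tilde F\rangle=\langle F,\tilde F\rangle=\|F\|^2\{1+o_p(1)\},
$$
while $\sqrt N\|\tilde F\|=O_p(\mu_j+\sqrt T)$. This proves (d). ∎

**Proof of Theorem 2.** Since $\mathcal B$ is bounded, a subsequence argument lets us assume $\omega r(\mu)\to0$. Then $\mu/\omega\to\infty$.

In any block, write $\gamma_D=\gamma_Y\hat H+h$ with $\hat H=\gamma_Y^+\gamma_D$. W.p.a.1, $\|\hat H\|\le C$, and
$$
[\gamma_Y,-\delta\gamma_D]\begin{pmatrix}I&\delta\hat H\\0&I\end{pmatrix}=[\gamma_Y,-\delta h].
$$
The two blocks on the right are orthogonal. The $(q+1)$-th singular value of that matrix is therefore at least $\min\{s_q(\gamma_Y),|\delta|\|h\|_{\rm op}\}$. This is at least $c|\delta|\|h\|$, because $|\delta|\|h\|\le C\sqrt T$. The triangular matrix has bounded norm, and $s_k(\Lambda)\ge c\sqrt N$.

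Now $d_q\ge s_{q+1}$, and $d_q$ is 1-Lipschitz. Hence (4) implies that, w.p.a.1 and for all $\theta\in\mathcal B$,
$$
c\sqrt N\|h\|\,|\theta-\theta_0|\le Q_j(\theta)^{1/2}+\|\mathsf U\|+C\|\mathsf V\|. \tag{A.6}
$$
Also $Q(\hat\theta)\le Q(\theta_0)\le\sum_j\|\mathsf U_j\|^2=O_p(\omega^2)$. Apply (A.6) and Proposition 1(d) to a block with $\mu_j\ge\mu/2$. ∎

**Proof of Theorem 3.** Here $\omega=1$, and Theorem 2 gives $\hat\theta-\theta_0=O_p(1/\mu)$.

*Step 1: the feasible instrument.* Put $\mathsf P=M_{\lambda_Y}\lambda_Dh'$, which is a function of $(Z,W)$. By Proposition 1(a),
$$
ZM_{\lambda_Y}Z'=ZZ'-P_{ZZ'C_Y}=P_L-P_{C_Y}+o_p(1)
$$
in operator norm. We have $Z\mathsf PW'=(ZM_{\lambda_Y}Z'C_D)(Wh)'$ and $\sqrt N\|F\|\le C\mu$. Proposition 1(c) therefore gives
$$
\|Z\mathsf PW'-\Pi_j\|=o_p(\mu)+O_p(\sqrt T)=o_p(\mu). \tag{A.7}
$$
By decoupling, the conditional second moment of $\langle Z\mathsf PW'-\Pi_j,U_j\rangle$ is $o_p(\mu^2)$. Thus
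$$
\sum_j\|\mathsf P_j\|^2=\mu^2\{1+o_p(1)\},\qquad \sum_j\langle\mathsf P_j,\mathsf U_j\rangle=\langle\Pi,U\rangle+o_p(\mu). \tag{A.8}
$$

*Step 2: local expansion.* Rewrite (4) as
$$
\mathsf Y-\theta\mathsf D=(\lambda_Y-\delta\lambda_D\hat H')\gamma_Y'+(\mathsf U-\delta\lambda_Dh'-\delta\mathsf V).
$$
Let $\delta=t/\mu$. All bounds in this step are uniform for $t$ in a bounded set. The second term is $O_p(1)$, since $\|\lambda_Dh'\|\le C\mu$. W.p.a.1, the first term has rank $q$ and $q$-th singular value at least $c\sqrt{NT}$. Its column projector is $P_{\lambda_Y}+o_p(1)$. Lemma A.1 yields
$$
AA'=M_{\lambda_Y}+o_p(1),\qquad BB'=M_{\gamma_Y}+O_p((NT)^{-1/2}), \tag{A.9}
$$
and
$$
AA'(\mathsf Y-\theta\mathsf D)BB'=M_{\lambda_Y}\mathsf UM_{\gamma_Y}-\delta\mathsf P+o_p(1).
$$
Put $\zeta=\langle\Pi,U\rangle/\mu=O_p(1)$. Taking squared norms and using (A.8),
$$
Q(\theta_0+t/\mu)-Q(\theta_0)=t^2-2t\zeta+o_p(1).
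$$
Both $\hat t=\mu(\hat\theta-\theta_0)$ and $\zeta$ are $O_p(1)$, and $\theta_0+\zeta/\mu\in\mathcal B$ w.p.a.1. Comparing the criterion at these two points gives $(\hat t-\zeta)^2=o_p(1)$.

*Step 3: central limit theorem.* Under the original law, the variables $\xi_i=\Pi_i'U_i/\mu$ are independent and centered, and $\sum_iE\xi_i^2=\mu^2\sigma^2\in[c,C]$. Since $\Pi_j=P_L\Pi_j$, (A.3) gives $\max_i\|\Pi_i\|^2\le CN^{-1/2}\mu^2$. Hence $\sum_iE\xi_i^4\le CN^{-1/2}$. Lyapunov's theorem gives the normal limit. Chebyshev's inequality gives $\sum_i\xi_i^2=\mu^2\sigma^2+o_p(1)$.

*Step 4: variance estimation.* We first record bounds that hold for every $\mu\ge0$. With dots denoting deviations from fold means,
$$
W'\dot u_{ib}(\theta)=[\gamma_Y,-\delta\gamma_D]L_i+W'\dot U_{ib}-\delta W'\dot V_{ib}.
$$
We have $L_i'=L_i'\Lambda^+\Lambda$ w.p.a.1, and $\|(\mathsf Y-\theta\mathsf D)B(\theta)\|^2=Q_j(\theta)$. So (4) implies, w.p.a.1 and uniformly on $\mathcal B$,
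$$
\max_i\|B(\theta)'[\gamma_Y,-\delta\gamma_D]L_i\|^2\le CN^{-1/2}\{Q_j(\theta)+O_p(1)\}. \tag{A.10}
$$
For $\mathcal E\in\{U_j,V_j\}$, decoupling gives
$$
\sum_i\|Z_i\|^2\|W'\mathcal E_i\|^2=O_p(1),\qquad \sum_i\|Z_i\|^2\|W'(\dot{\mathcal E}_i-\mathcal E_i)\|^2=O_p(N^{-1}). \tag{A.11}
$$

Let $\hat{\mathsf P}=AA'\mathsf DBB'$, evaluated at $\hat\theta$. Since $\mathsf D=\lambda_D\gamma_D'+\mathsf V$, (A.9) gives $\mathsf DBB'=\lambda_Dh'+O_p(1)$. Hence $\hat{\mathsf P}=\mathsf P+o_p(\mu)$ and $\|\hat\Pi\|/\mu\xrightarrow{p}1$.

Use $\hat{\mathsf P}=\hat{\mathsf P}BB'$, $Q(\hat\theta)=O_p(1)$, and $\hat\theta-\theta_0=o_p(1)$ in (A.10) and (A.11). This gives
$$
\sum_i\{Z_i'\hat{\mathsf P}W'\dot u_{ib}(\hat\theta)-Z_i'\mathsf PW'U_{ib}\}^2=o_p(\mu^2).
$$
By decoupling and (A.7), also $\sum_i\{(Z\mathsf PW'-\Pi_j)_i'U_{ib}\}^2=o_p(\mu^2)$. Adding over blocks gives $\sum_i\{\hat\Pi_i'\dot u_i(\hat\theta)/\mu-\xi_i\}^2=o_p(1)$. Step 3 now yields $\hat\sigma/\sigma\xrightarrow{p}1$. ∎

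**Proof of Theorem 4.**

*Coverage.* At $\theta_0$, the compressed matrix is $\lambda_Y\gamma_Y'+\mathsf U$. Let $A^\circ,B^\circ$ be orthonormal bases for the ranges of $M_{\lambda_Y},M_{\gamma_Y}$, chosen as functions of $(Z,W)$. The statistic $S_j$ does not depend on the choice of bases. By Lemma A.1, we may therefore take $A(\theta_0)=A^\circ+o_p(1)$ and $B(\theta_0)=B^\circ+o_p(1)$.

Put $m_i^\circ=(B^{\circ\prime}W'U_{ib})\otimes(A^{\circ\prime}Z_i)$. Lemma A.1 gives
$$
\sum_im_{ij}(\theta_0)=\sum_im_i^\circ+o_p(1),
$$
and (A.10) and (A.11) give $\sum_i\|m_{ij}(\theta_0)-m_i^\circ\|^2=o_p(1)$.

By decoupling, the $m_i^\circ$ are conditionally independent and centered. Their total covariance is
$$
\Omega=\sum_i\{B^{\circ\prime}W'\operatorname{Var}(U_{ib})WB^\circ\}\otimes\{A^{\circ\prime}Z_iZ_i'A^\circ\}.
$$
Since $\sum_iZ_iZ_i'=I$, the eigenvalues of $\Omega$ lie in $[c,C]$. The conditional fourth moments sum to at most $C\max_i\|Z_i\|^2=o_p(1)$. Hence $\Omega^{-1/2}\sum_im_i^\circ\xrightarrow{d}N(0,I)$ and $\sum_im_i^\circ m_i^{\circ\prime}=\Omega+o_p(1)$. It follows that $S_j(\theta_0)\xrightarrow{d}\chi^2_{(k-q)(2k-q)}$. A union bound over the four blocks gives coverage.

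*Length.* As in Theorem 2, we may assume $r(\mu)\to0$. The vector $\sum_im_{ij}$ has squared norm $Q_j$ and lies in the range of $\sum_im_{ij}m_{ij}'$. By (A.10) and (A.11), uniformly on $\mathcal B$,
$$
Q_j(\theta)\le S_j(\theta)\sum_i\|m_{ij}(\theta)\|^2\le S_j(\theta)\{CN^{-1/2}Q_j(\theta)+O_p(1)\}.
$$
Thus $\sup_{\theta\in\mathcal C}Q_j(\theta)=O_p(1)$. Apply (A.6) and Proposition 1(d) to a block with $\mu_j\ge\mu/2$. ∎

**Proof of Corollary 1.** Write $\Sigma_i(X_i)=E[\varepsilon_i\varepsilon_i'\mid\nu_i,X_i]$. The difference $U_i-\varepsilon_i$ is a function of $X_i$, so
$$
E[(\nu_i'A_0\varepsilon_i)(\Pi_i'U_i)]=E[\nu_i'A_0\Sigma_i(X_i)\Pi_i]=0.
$$
Both normalized sums satisfy Lindeberg's condition. By the Cramér–Wold device, the two studentized estimators converge jointly to $N(0,I_2)$. Up to $o_p(1)$, the test statistic and the standardized weighted average are nonrandom unit-norm linear combinations of this pair. ∎

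**Proof of Theorem 5.** Let $\iota$ be the $T$-vector of ones. Let $\mathcal F$ be the space of vectors that are supported on $\mathcal T_1\cup\mathcal T_2$ and sum to zero over each time fold. Its dimension $m$ is of order $T$. For $F\in\mathcal F$, $\ell,\ell_\perp\in\mathbb R^N$, and $\theta=\pm\tau$ with $0<\tau\le1$, take
$$
C_D=\ell,\qquad G_D=\iota+F,\qquad C_Y=\ell_\perp-\theta\ell,\qquad G_Y=\iota,\qquad U=\Xi-\theta V.
$$
With coefficient $\theta$ and no time effects, the data are
$$
D=\ell(\iota+F)'+V,\qquad Y=\ell_\perp\iota'+\theta\ell F'+\Xi .
$$
For each sign we construct a prior that puts mass $1-o(1)$ on the relevant class, uniformly in $\mu_0$. Let $\mathrm{TV}$ be the total variation distance between the two mixtures. The events $\{|\tilde\theta-\tau|<\tau\}$ and $\{|\tilde\theta+\tau|<\tau\}$ are disjoint, so
$$
\sup P(|\tilde\theta-\theta_0|\ge\tau)\ge\tfrac12(1-\mathrm{TV})-o(1). \tag{A.12}
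$$

(a) Within a unit fold of size $n$, let $\ell$ and $\ell_\perp$ have entries $\sqrt2\cos(2\pi i/n)$ and $\sqrt2\sin(2\pi i/n)$. Then $\mu^2=N\|F\|^2/(1+\tau^2)$. Give $V$ and $\Xi$ independent standard normal entries. Draw $\sqrt NF\sim N(0,sP_{\mathcal F})$ with $s=\mu_0^2/m$. Then $N\|F\|^2/\mu_0^2\xrightarrow{p}1$, and $\|F\|^2\le2T$ w.p.a.1. The prior therefore concentrates on $\mathcal P_0(\mu_0)$.

The likelihood depends on $(\theta,F)$ only through $P_{\mathcal F}D'\ell/\sqrt N$ and $P_{\mathcal F}Y'\ell/\sqrt N$. Under the mixture, their coordinates in an orthonormal basis of $\mathcal F$ form $m$ independent $N(0,I_2+sv_\theta v_\theta')$ vectors, where $v_\theta=(1,\theta)'$. The Kullback–Leibler divergence between the two signs is
$$
\frac{2ms^2\tau^2}{1+s(1+\tau^2)}\le\frac{2\tau^2\mu_0^4}{m+\mu_0^2}.
$$
For $\tau=c_0\min\{1,r(\mu_0)\}$ and small $c_0$, this is at most $1/16$. Pinsker's inequality gives $\mathrm{TV}<1/5$, and (A.12) proves (a).

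(b) Fix $F$ with $N\|F\|^2=\mu_0^2$, and draw $(\ell_i,\ell_{\perp i})$ i.i.d. from $N(0,I_2)$. In $\mathbb R^{2T}$, put $x=(\iota+F,0)$, $y=(0,F)$, and $z=(0,\iota)$. Independently of the loadings, let
$$
(V_i,\Xi_i)\sim N\big(0,\ I-\theta(xy'+yx')\big).
$$
Since $x\perp y$, we have $\|xy'+yx'\|_{\rm op}=\|x\|\|y\|\le\mu_0\sqrt{2T/N}$. Take $\tau=c_0\min\{1,\sqrt{N/T}/\mu_0\}$ with $c_0\le1/4$. The covariance then has eigenvalues in $[1/2,3/2]$, so Assumption 2 holds. By the law of large numbers, Assumption 1 holds w.p.a.1 and $\mu^2/\mu_0^2=(1+\tau^2)^{-1}+o_p(1)$.

Under the mixture, the vectors
$$
(D_i,Y_i)=\ell_i(x+\theta y)+\ell_{\perp i}z+(V_i,\Xi_i)
$$
are i.i.d. centered Gaussian with covariance $I+xx'+\tau^2yy'+zz'$. This law is the same for both signs. Thus $\mathrm{TV}=0$, and (A.12) proves (b). ∎

**Proof of Proposition 2.** The proofs of Proposition 1(a)–(c) and (A.3) need only that $L$ has $k$ nonzero singular values of order $\sqrt N$ and that $C_Y$ and $C_D$ are separately pervasive. These results therefore remain valid.

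Let $\delta\to0$ in (7) at fixed $(N,T)$ and apply Lemma A.1. This gives $\mu^2\ge cNT$. Hence $\mu^2\asymp NT$ and $\sqrt N\|F_b\|\le C\mu$, so (A.7) and (A.8) hold.

By Proposition 1(a) and (b), uniformly on $\mathcal B$,
$$
Z(\mathsf Y-\theta\mathsf D)W'=C_YG_Y'-\delta C_DG_D'+o_p(\sqrt{NT}).
$$
Since $Q(\hat\theta)\le Q(\theta_0)=O_p(1)$, condition (7) gives $\hat\delta=\hat\theta-\theta_0=o_p(1)$. Now apply Lemma A.1 with $S=\lambda_Y\gamma_Y'$ and $\Delta=\mathsf U-\hat\delta\mathsf D$. Since $M_{\lambda_Y}\mathsf DM_{\gamma_Y}=\mathsf P+O_p(1)$, we obtain
$$
|\hat\delta|\,\mu\{1+o_p(1)\}\le O_p(1)+O_p(\hat\delta^2\sqrt{NT}).
$$
Therefore $\hat\delta=O_p(1/\mu)$. Steps 2–4 of the proof of Theorem 3 now apply unchanged. In particular, $L_i'=L_i'\Lambda^+\Lambda$ still holds, because $\Lambda$ and $L$ have the same row space w.p.a.1. ∎

**Proof of Proposition 3.** By Step 1 of the proof of Proposition 1, the common component of $J_1[D_{11},Y_{11}]$ has exactly $k$ nonzero singular values, all of order $\sqrt{NT}$. The common component of $J_1D_{11}$ has exactly $p$ such values. By (A.1), the noise has operator norm $O_p(\sqrt{NT}\min\{N,T\}^{-1/4})$. Weyl's inequality shows that the threshold separates signal from noise w.p.a.1. On that event, the procedures with estimated and true dimensions coincide. ∎
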